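# Variational Rejection Sampling Is Monotone by Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational rejection sampling improves an approximate posterior with a soft accept-reject test. The main theorem of Grover et al. (2018) says that lowering the test's threshold moves the accepted distribution from the proposal to the true posterior, and that the KL divergence to the posterior never rises along the way. Existing proofs differentiate the divergence in the threshold and determine the sign of a covariance. We give a proof with no derivatives and no covariances. A single subtraction yields a Markov step that lowers the threshold and leaves the posterior unchanged. Monotonicity then follows from Jensen's inequality, and the same subtraction gives both limits. The argument holds on any latent space and for every $f$-divergence.

## 1 INTRODUCTION

Variational learning replaces an intractable log-likelihood with a lower bound, whose gap is the KL divergence from an approximate posterior to the true one. Variational rejection sampling (VRS), introduced by Grover et al. (2018), narrows this gap by discarding proposals that the model finds implausible. A threshold $T$ sets the severity of the test. Their Theorem 1 justifies the method: a more severe test never widens the gap, and the two extremes of $T$ recover the proposal and the true posterior.

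The proofs of this theorem that we know all take the same route. They differentiate the divergence in $T$, normalizing constant included, and rearrange the derivative into a covariance. They then express both arguments of the covariance as monotone functions of one variable and apply a covariance inequality. We review this work in Section 2.

In this work, we compare two thresholds $S<T$ directly. Going from $T$ to $S$ amounts to applying one additional accept-reject test. We observe that *the samples this test would reject from the true posterior have the same distribution as the samples it accepts from the approximation*. If rejected samples are replaced by fresh draws from that common distribution, the approximation moves from $T$ to $S$ and the posterior stays where it is. Applying the same random operation to two distributions cannot increase their divergence, which proves monotonicity.

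The whole argument consists of Eqs. (3)–(5) and Appendix A.1. It also gives strict monotonicity, monotonicity of all $f$-divergences, and a sharper bound on the variational gap. For completeness, we include a short derivation of the other theorem of Grover et al., the gradient formula, with two signs corrected.

## 2 BACKGROUND

Fix an observation $\mathbf x$, model parameters $\theta$ and proposal parameters $\phi$. We abbreviate

$$\tilde p(\mathbf z)=p_\theta(\mathbf x,\mathbf z),\qquad p(\mathbf z)=\tilde p(\mathbf z)/p_\theta(\mathbf x),\qquad q(\mathbf z)=q_\phi(\mathbf z\mid\mathbf x).$$

Densities are taken with respect to an arbitrary reference measure, and $P$ and $Q$ denote the posterior and the proposal. In the setting of Grover et al., acceptance probabilities are positive and the proposal covers the target. We therefore take $p$ and $q$ to be positive on the latent space. Appendix A.4 shows that monotonicity does not need this assumption.

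**Data processing.** If a Markov kernel $K$ sends distributions $\mu,\nu$ to $\mu K,\nu K$, then

$$\mathtt{KL}(\mu K\,\Vert\,\nu K)\le \mathtt{KL}(\mu\,\Vert\,\nu).\tag{1}$$

In particular, a kernel that preserves $P$ cannot increase the divergence to $P$ (Cover and Thomas, 2006, Section 4.4). This is a familiar way to justify refining a variational posterior by MCMC (e.g., Ruiz and Titsias, 2019). Appendix A.1 proves the instance of Eq. (1) that we use.

### 2.1 Variational rejection sampling

VRS draws from $Q$ repeatedly until a draw is accepted. The acceptance probability and the density of the output distribution $R_T$ are

$$a_T=\frac{\tilde p}{\tilde p+e^{-T}q},\qquad r_T=\frac{\gamma_T}{Z_T},\qquad\text{where }\ \gamma_T=q\,a_T,\quad Z_T=\mathbb E_Q[a_T].\tag{2}$$

Grover et al. write $a_T=\exp(-[l]^+)$, with $l=\log q-\log\tilde p-T$ and $[l]^+=\log(1+e^l)$. We also allow $T=+\infty$, for which $a_T=1$ and $R_T=Q$. The learning objective is the resampled evidence lower bound

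$$\text{R-ELBO}=\mathbb E_{R_T}\big[\log(\tilde p/r_T)\big]=\log p_\theta(\mathbf x)-\mathtt{KL}(R_T\Vert P).$$

**Proofs by differentiation.** Grover et al. (2018) prove a gradient lemma for unnormalized densities, written out for finite spaces. They use it to identify the derivative of $\mathtt{KL}(R_T\Vert P)$ with the covariance of $1-a_T$ and its logarithm. Sharma et al. (2019) adapt this argument to the Rényi divergences $D_\alpha(P\Vert R_T)$. Recently, Xu et al. (2026) reproved the KL statement by differentiating in the rejection constant, again arriving at a covariance. Jankowiak and Phan (2024) separately bound the gap as $T\to-\infty$.

**Hard thresholds.** A related line of work studies the rule $\min\{1,e^T\tilde p/q\}$. Verine et al. (2024) show on finite spaces that it is optimal for every $f$-divergence under a sampling budget. Chen et al. (2026) prove that its forward KL divergence is monotone in the threshold. Shin et al. (2026) bound its total variation error by writing the target as a mixture containing the accepted distribution. We use the same device for our error bounds.

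## 3 THE KEEP-OR-REDRAW FRAMEWORK

### 3.1 Accepted and rejected samples

Taking reciprocals in Eq. (2) gives

$$\frac1{\gamma_T}=\frac1q+\frac{e^{-T}}{\tilde p}.\tag{3}$$

So VRS follows the harmonic mean path from $Q$ to $P$, one of the power mean paths of Masrani et al. (2021).

Fix $-\infty<S<T\le+\infty$ and let $b=\gamma_S/\gamma_T=a_S/a_T$, which takes values in $(0,1)$. Subtract Eq. (3) at $T$ from Eq. (3) at $S$, and multiply by $\tilde p\,\gamma_S$. The result is $(1-b)\,\tilde p=(e^{-S}-e^{-T})\,\gamma_S$. Together with the definition of $b$, this says

$$b\,r_T\;\propto\;r_S\qquad\text{and}\qquad(1-b)\,p\;\propto\;r_S.\tag{4}$$

When the larger threshold is $+\infty$, we have $b=a_S$. Renaming $S$ as $T$ and normalizing, Eq. (4) then gives two formulas for the same density:

$$r_T=\frac{a_T\,q}{Z_T}=\frac{(1-a_T)\,p}{Y_T},\qquad Y_T=\mathbb E_P[1-a_T],\quad T\in\mathbb R.\tag{5}$$

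### 3.2 Lowering the threshold in one step

> **Algorithm 1** Keep-or-redraw kernel $K$ for thresholds $S<T$
>
> **input** a point $\mathbf z$
> 1. With probability $b(\mathbf z)$, return $\mathbf z$.
> 2. Otherwise, return an independent draw from $R_S$.

Informally, if the input comes from $R_T$, then both the kept points and the replacements follow $R_S$. If the input comes from $P$, then the discarded points follow $R_S$, so the replacements restore exactly what was removed.

Preserving a target by discarding and regenerating points is a known construction; see Wang et al. (2019) for a continuous-time version. Our contribution is to notice that, by Eq. (4), one such step connects any two VRS thresholds. This yields the main theorem.

**Theorem 1** (Grover et al., 2018, Theorem 1). *For fixed $\theta$, $\phi$ and $\mathbf x$, and all $-\infty<S<T\le+\infty$,*

$$\mathtt{KL}(R_S\Vert P)\le\mathtt{KL}(R_T\Vert P).$$

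*Moreover:*

- *As $T\to+\infty$, we have $a_T\to1$ and $r_T\to q$ at every $\mathbf z$, and the acceptance rate $Z_T$ tends to $1$.*
- *As $T\to-\infty$, we have $a_T\to0$ and $r_T\to p$ at every $\mathbf z$, and $Z_T$ tends to $0$. At every $\mathbf z$, $a_T$ is asymptotic to $e^T\tilde p/q$, the acceptance probability of ordinary rejection sampling with constant $e^{-T}$.*

*In both limits, $R_T$ also converges in total variation.*

The proof gives more than the original statement.

**Corollary 1.**

1. *For every convex $f:(0,\infty)\to\mathbb R$, the quantity $\mathbb E_P[f(r_T/p)]$ is non-decreasing in $T\in(-\infty,+\infty]$.*
2. *Unless $Q=P$, the divergence $\mathtt{KL}(R_T\Vert P)$ is strictly increasing in $T\in\mathbb R$. Hence every decrease in $T$ strictly raises the R-ELBO.*
3. *Let $\xi=\mathbb E_P[\tilde p/q]\in(0,\infty]$. For every $T\in\mathbb R$,*
$$\mathtt{KL}(R_T\Vert P)\le-\log Y_T\le\log(1+e^T\xi).$$
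*In particular, the gap tends to $0$ as $T\to-\infty$, even if $\xi=\infty$.*

Part 1, with $f(t)=\operatorname{sign}(\alpha-1)\,t^{1-\alpha}$ or $f(t)=-\log t$, recovers the Rényi result of Sharma et al. (2019). Part 1 can also be deduced from the theorem of Fellman (1976) and Jakobsson (1976) on Lorenz curves, which we do not use. Part 3 improves the bound $\tfrac32e^T\xi$ that Jankowiak and Phan (2024) obtain for $\xi<\infty$ and $T<-\log(2\xi)$.

### 3.3 Gradient estimation

Our proof of Theorem 1 uses no gradient formula. Learning does need one, and Eq. (3) lets us derive the gradients in $\theta$ and $\phi$ together.

**Theorem 2** (Grover et al., 2018, Theorem 2, with corrected signs). *Let the latent space be finite, let $\tilde p$ and $q$ be differentiable in $\theta$ and $\phi$, and fix $T\in\mathbb R$. Put $A=\log(\tilde p/\gamma_T)=\log\tilde p-\log q+[l]^+$. Then*

$$\begin{aligned}
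\nabla_\phi\,\text{R-ELBO}&=\mathtt{COV}_{R_T}\big(A,\;a_T\nabla_\phi\log q\big),\\
\nabla_\theta\,\text{R-ELBO}&=\mathbb E_{R_T}[\nabla_\theta\log\tilde p]+\mathtt{COV}_{R_T}\big(A,\;(1-a_T)\nabla_\theta\log\tilde p\big).
\end{aligned}$$

As in the original, these formulas extend to general spaces whenever the expectations exist and differentiation under the integral sign is valid. Our derivation condenses the original score function computation, and we claim no new method for it.

The statement of Grover et al. has $-[l]^+$ in $A$ and a minus sign before the second covariance. The arXiv version of Jankowiak and Phan (2024) has the correct $A$ but retains the latter minus sign. The next section confirms the correction on an example.

## 4 A DIAGNOSTIC EXAMPLE

Take two states with $q=(\tfrac12,\tfrac12)$ and $\tilde p=e^\theta(\tfrac12,\tfrac14)$, so that $p=(\tfrac23,\tfrac13)$. At $\theta=0$ and $T=0$, we have $a_T=(\tfrac12,\tfrac13)$. The mass accepted from $Q$ is $(\tfrac14,\tfrac16)$, and the mass rejected from $P$ is $(\tfrac13,\tfrac29)$. Both normalize to $r_T=(\tfrac35,\tfrac25)$, as Eq. (5) requires.

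Here $P$ does not depend on $\theta$, and $R_T$ depends only on $\theta+T$. Since $\log p_\theta(\mathbf x)=\theta+\log\tfrac34$, Theorem 1 forces $\nabla_\theta\,\text{R-ELBO}\le1$. At $\theta=T=0$, Theorem 2 gives $1-\tfrac1{25}\log\tfrac43$. The original signs give $1+\tfrac1{25}\log3$, and correcting $A$ alone gives $1+\tfrac1{25}\log\tfrac43$. Both of these exceed $1$.

## 5 CONCLUSION

Lowering the VRS threshold has the same effect as applying a Markov kernel that preserves the true posterior. This fact replaces the gradient lemma, the covariance computation and the covariance inequality of earlier proofs. It also explains why the result holds for every $f$-divergence and on every latent space.

## Appendix

## A Proofs of theoretical results

### A.1 Theorem 1

*Proof.* **Monotonicity.** Algorithm 1 sends an input density $\mu$ to the density

$$b\,\mu+\mathbb E_\mu[1-b]\;r_S.\tag{6}$$

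For $\mu=r_T$, both terms are multiples of $r_S$ by Eq. (4), so $R_TK=R_S$. For $\mu=p$, the second term equals $(1-b)\,p$, because the two are proportional by Eq. (4) and have the same integral. Hence $PK=P$. By Eq. (1),

$$\mathtt{KL}(R_S\Vert P)=\mathtt{KL}(R_TK\,\Vert\,PK)\le\mathtt{KL}(R_T\Vert P).$$

**Limits.** As $T\to+\infty$, Eq. (2) gives $a_T\to1$ pointwise. Then $Z_T\to1$ by bounded convergence, and the first formula in Eq. (5) gives $r_T\to q$.

As $T\to-\infty$, Eq. (2) gives $e^{-T}a_T\to\tilde p/q$, so $a_T\to0$ pointwise. Then $Z_T\to0$ and $Y_T\to1$ by bounded convergence, and the second formula in Eq. (5) gives $r_T\to p$.

Finally, Eq. (5) shows that $q\ge Z_Tr_T$ and $p\ge Y_Tr_T$. The total variation distances from $R_T$ to $Q$ and to $P$ are therefore at most $1-Z_T$ and $1-Y_T$, respectively. ∎

**The data processing step.** To keep the proof self-contained, we verify Eq. (1) for this kernel. Let $u=r_T/p$ and $m=\mathbb E_P[1-b]$, so that $(1-b)\,p=m\,r_S$. Put

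$$c=\mathbb E_{R_S}[u]=\mathbb E_{R_T}[1-b]/m.$$

Writing $R_TK=R_S$ out with Eq. (6) and dividing by $p$ gives $r_S/p=b\,u+(1-b)\,c$. For convex $f:(0,\infty)\to\mathbb R$, Jensen's inequality, applied first pointwise and then under $R_S$, yields

$$\mathbb E_P[f(r_S/p)]\le\mathbb E_P[b\,f(u)]+m\,f(c)\le\mathbb E_P[b\,f(u)]+m\,\mathbb E_{R_S}[f(u)]=\mathbb E_P[f(u)].\tag{7}$$

All expectations exist in $(-\infty,+\infty]$, since $f$ lies above an affine function and its arguments are integrable. The choice $f(t)=t\log t$ is the inequality used above.

### A.2 Corollary 1

*Proof.* Part 1 is Eq. (7).

For part 2, let $T$ be finite and $f(t)=t\log t$. Eq. (5) gives $u=r_T/p\le1/Y_T$, so all terms in Eq. (7) are finite. As $f$ is strictly convex, the second inequality there is strict unless $u$ is almost everywhere constant. In that case $\gamma_T\propto p$, so Eq. (3) gives $q\propto p$, that is, $Q=P$.

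For part 3, the bound $r_T/p\le1/Y_T$ gives the first inequality. For the second, Jensen's inequality gives

$$Y_T=\mathbb E_P\big[(1+e^T\tilde p/q)^{-1}\big]\ge(1+e^T\xi)^{-1}.$$

The last claim follows because $Y_T\to1$ as $T\to-\infty$. ∎

### A.3 Theorem 2

*Proof.* Drop the subscript $T$, and let $\nabla$ be the gradient in $(\theta,\phi)$. From $r=\gamma/\sum_{\mathbf z}\gamma$ we get $\nabla r=r\,(\nabla\log\gamma-\mathbb E_R[\nabla\log\gamma])$. The function $\log(\tilde p/r)-1$ differs from $A$ by a constant in $\mathbf z$, so

$$\begin{aligned}
\nabla\sum_{\mathbf z}r\log\frac{\tilde p}{r}
&=\mathbb E_R[\nabla\log\tilde p]+\sum_{\mathbf z}\Big(\log\frac{\tilde p}{r}-1\Big)\nabla r\\
&=\mathbb E_R[\nabla\log\tilde p]+\mathtt{COV}_R(A,\nabla\log\gamma).
\end{aligned}$$

Differentiating Eq. (3) and multiplying by $-\gamma$ gives

$$\nabla\log\gamma=a\,\nabla\log q+(1-a)\,\nabla\log\tilde p.$$

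Since $q$ depends only on $\phi$ and $\tilde p$ only on $\theta$, both formulas follow. ∎

### A.4 Unequal supports

Suppose $p$ or $q$ may vanish, and let $C=\{p>0,\ q>0\}$. The sampler terminates only if $Q(C)>0$, which also implies $P(C)>0$. Then $R_T$ is concentrated on $C$. By Eq. (2), it is the VRS distribution for the proposal $Q(\cdot\mid C)$, the unnormalized target $\tilde p$ restricted to $C$, and the threshold $T-\log Q(C)$. Moreover,

$$\mathtt{KL}(R_T\Vert P)=\mathtt{KL}\big(R_T\,\Vert\,P(\cdot\mid C)\big)-\log P(C).$$

Applying Theorem 1 on $C$ shows that $\mathtt{KL}(R_T\Vert P)$ is still non-decreasing in $T\in\mathbb R$. The two limits of $R_T$ become $Q(\cdot\mid C)$ and $P(\cdot\mid C)$. These equal $Q$ and $P$ exactly when the two supports agree up to null sets, so the assumption of Section 2 is necessary for the limit statements of Theorem 1.
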